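\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\f}{\mathbf{f}}
\newcommand{\RA}{R_{\mathrm{AF}}}
\newcommand{\RL}{R_{\mathrm{lin}}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\fro}{_{\mathrm{F}}}
\newcommand{\hW}{\widehat{W}}

\begin{document}
\title{On the Gain of Linear Relaying over Buffered Amplify-and-Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a two-hop Gaussian network with $N$ parallel relays, finite-state i.i.d.\ fading, no direct link, and one hop active at a time. Jose, Ying and Vishwanath found the maximum stable throughput when the relays store analog packets and forward each packet once, together and unmixed. We determine how much is gained if each relay may instead send any linear function of all that it has heard, with arbitrary coding at the source and joint decoding at the destination. For two relays, the gain is below $0.84$ bit per real channel use for every fading distribution. For $N\ge2$ relays, its supremum over fading distributions is $\frac38\log_2N$ bits, to within $3$ bits. The lower bound uses a Kronecker-product precoder that lets relays beamform although they never hear the same block. With three hops and four relays, the gain is unbounded.
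\end{abstract}

\section{Introduction}

A relay that cannot decode can still wait. If it stores its analog observations, a signal received in one fading state can be forwarded in another. Jose, Ying and Vishwanath \cite{JYV} characterized the stability region of this buffered amplify-and-forward (AF) scheme with two relays, and attained it by a back-pressure algorithm. The framework was extended to $N$ relays in \cite{JV}. The optimality in \cite{JYV} is relative to three restrictions:
\begin{enumerate}
\item A stored packet is forwarded only once.
\item In any block, all active relays forward the same packet.
\item Different packets are never mixed, and are encoded and decoded separately.
\end{enumerate}
None of these is forced by analog hardware. Dropping all three gives \emph{linear relaying} \cite{ZME}, in which each relay applies a matrix of unlimited size to its past observations. We ask how far this moves the boundary of the region in \cite{JYV}.

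With a single relay, pairing is known to be hard to beat. Under total power constraints, the best relay matrix matches the eigenmodes of the two hops \cite{TH,RTH}, and with a fixed gain the best unitary processing is a permutation \cite{DHL}. These arguments diagonalize one relay. They do not apply to several relays that rank the fading states differently. For static networks with $N$ relays, scalar AF exceeds the capacity of the best single relay by at most $2\log_2N$ bits per complex channel use \cite[Theorem~2]{NOF}. That bound does not cover processing across time. AF is within $1.8$ bits of capacity in static symmetric networks \cite{ND}, but in general its gap to capacity is unbounded, already with two relays \cite{ADT}. Hence the question cannot be settled by an upper bound on capacity. We are not aware of an earlier bound on the gain of linear relaying that is uniform over fading distributions when $N\ge2$.

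We consider finite-state fading, possibly correlated across links, with one hop active at a time. The contributions are as follows.
\begin{enumerate}
\item In the four-node network of \cite{JYV}, linear relaying gains less than $0.84$ bit for every fading distribution. The gain can approach $1/3$ bit.
\item With two hops and $N\ge2$ relays, the largest possible gain is $\frac38\log_2N$ bits to within $3$ bits. This is our main result. The examples that attain it have widely spread channel gains.
\item With three hops and four relays, the throughput can be multiplied by a factor approaching $3/2$ at high signal-to-noise ratio (SNR). Thus the additive guarantee does not extend beyond two hops.
\end{enumerate}
The Kronecker product in our main example is inspired by polar codes \cite{Arikan}. The three-hop example adapts the cancellation in the butterfly network \cite{ACLY}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:rate} gives the tools for evaluating the two throughputs. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclude} concludes. The theorems are proved in the Appendix.

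\section{System Model}
\label{sec:model}

A source reaches a destination through relays $1,\dots,N$. There is no direct link and no feedback of received signals. Time is divided into blocks of $T$ real symbols. A fading state $\f$ specifies first-hop gains $\mathbf{x}(\f)=(x_1,\dots,x_N)$ and second-hop gains $\mathbf{y}(\f)=(y_1,\dots,y_N)$, all non-negative. If the source sends $X$, relay $n$ receives $\sqrt{x_n}X+Z_n$. If the relays send $X_1,\dots,X_N$, the destination receives $\sum_n\sqrt{y_n}X_n+Z$. The noises are independent standard Gaussians. We keep the assumptions of \cite{JYV}:
\begin{enumerate}
\item[(1)] In each block, at most one hop is active.
\item[(2)] The states are i.i.d.\ over blocks, with a finitely supported distribution $\pi$, and are known causally to all nodes.
\item[(3)] For every fading sequence, each node has average power at most $1$ in each block. The average is over the symbols of the block, the message and the noise. Any other power level can be absorbed into the gains.
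\end{enumerate}

In a \emph{linear scheme}, each symbol sent by a relay is a linear combination of all the symbols it has received. The coefficients, the choice of the active hop and the source codewords may depend on the fading states seen so far. The encoder and decoder are arbitrary, and the source always has data. Let $\RL$ be the supremum of the rates, in bits per channel use, that linear schemes achieve with vanishing error probability.

Logarithms are to base $2$, and $[L]=\{1,\dots,L\}$. We write $\|\cdot\|$, $\|\cdot\|\fro$ and $\|\cdot\|_*$ for the operator norm, the Frobenius norm and the sum of the singular values.

\section{Amplify-and-Forward and Linear Achievable Rates}
\label{sec:rate}

In the AF scheme, a packet that is heard with gains $\mathbf{x}$ and forwarded with gains $\mathbf{y}$ has end-to-end SNR
\begin{equation}
\label{eq:snr}
\Gamma(\mathbf{x},\mathbf{y})=\max_{0\le c_n\le y_n/(1+x_n)}
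\frac{\left(\sum_n\sqrt{x_nc_n}\right)^2}{1+\sum_nc_n}.
\end{equation}
This is the formula of \cite{JYV} for $N$ relays. Lowering the source power does not help, since scaling all $c_n$ down by the same factor is feasible at full power and is at least as good. Using one relay, and bounding the sum term by term, we get
\begin{equation}
\label{eq:sandwich}
\max_n\frac{x_ny_n}{1+x_n+y_n}\le\Gamma\le\Big(\sum_n\sqrt{\min\{x_n,y_n\}}\Big)^2.
\end{equation}

Write $\Gamma_{\f\f'}=\Gamma(\mathbf{x}(\f),\mathbf{y}(\f'))$. Let $z_{\f\f'}\ge0$ be the number of packets per block that are heard in state $\f$ and forwarded in state $\f'$. The AF throughput is
\begin{align}
\RA=\max_{z\ge0}\ &\sum_{\f,\f'}z_{\f\f'}\,\tfrac12\log(1+\Gamma_{\f\f'})\label{eq:lp}\\
\text{s.t. }&\sum_{\f'}(z_{\f\f'}+z_{\f'\f})\le\pi_\f\quad\forall\f.\nonumber
\end{align}
For $N=2$, this is the boundary of the stability region in \cite[Lemma~1 and Theorem~1]{JYV}. The flow through a virtual queue there is the sum of $z_{\f\f'}$ over the pairs with the corresponding $(\mathbf{x}(\f),\mathbf{y}(\f'))$.

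We call numbers $p_\f\ge1$ \emph{prices} if $p_\f p_{\f'}\ge1+\Gamma_{\f\f'}$ for all $\f,\f'$.

\begin{lemma}
\label{lem:dual}
$\RA$ is the minimum of $\frac12\sum_\f\pi_\f\log p_\f$ over all prices.
\end{lemma}
\begin{IEEEproof}
This is the dual of the linear program (\ref{eq:lp}), with dual variables $\frac12\log p_\f$.
\end{IEEEproof}

A \emph{frame} is a collection of $m$ channel uses, each assigned a state and a hop, with at most $m\pi_\f$ uses in state $\f$. In a frame, the source sends a linear function of a standard Gaussian vector $\xi$, the relays send linear functions of what they hear, and every transmitted symbol has power at most $1$. The destination observes a vector $Y$.

\begin{lemma}
\label{lem:frame}
For every frame, $\RL\ge I(\xi;Y)/m$. In particular, $\RL\ge\RA$.
\end{lemma}
\begin{IEEEproof}
Fix a small $\eta>0$ and a large number of epochs, each of $J$ channel uses. In every epoch but the last, start $\lfloor(1-\eta)J/m\rfloor$ copies of the frame. Perform their first-hop uses as the required states occur, and their second-hop uses in the next epoch. Each block is devoted to one hop. By the law of large numbers, enough blocks of each state occur with probability tending to one as $J\to\infty$.

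The copies form a memoryless Gaussian vector channel from $\xi$ to $Y$. Use a random Gaussian code of variance $1-\eta$ on it. There are exponentially many codewords and linearly many copies. So, with high probability, the second-moment matrix of $\xi$ over the codebook is at most $I$ in every copy, and all power constraints hold. Letting $\eta\to0$ and the number of epochs grow proves the first claim. Rational feasible points of (\ref{eq:lp}) give frames, which proves the second.
\end{IEEEproof}

A small example shows that the inequality can be strict. Let $N=2$. The states with $\mathbf{x}=(\rho^2,0)$ and $\mathbf{x}=(0,\rho^2)$, both with $\mathbf{y}=\mathbf{0}$, have probability $1/6$ each. The state with $\mathbf{x}=\mathbf{0}$ and $\mathbf{y}=(\rho,\rho)$ has probability $2/3$. The prices $1+\rho$, $1+\rho$, $1$ give $\RA\le\frac16\log(1+\rho)$. In a frame of six uses, each relay hears one symbol and repeats it four times at full power, with signs $(+,+,+,+)$ at one relay and $(+,-,+,-)$ at the other. The destination separates the two symbols, each at SNR $(4+o(1))\rho$. Hence $\RL-\RA\ge1/3-o(1)$ as $\rho\to\infty$.

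\section{The Throughput Gain and Its Analysis}
\label{sec:main}

Let $\Delta_N$ be the supremum of $\RL-\RA$ over all finitely supported fading distributions in the two-hop network with $N$ relays.

\begin{theorem}
\label{thm:two}
For $N\ge2$,
\[
\Delta_N\le\frac14\log(N^2+N+1)+\frac{\log e}{4e}.
\]
In particular, $1/3\le\Delta_2<0.84$.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:reduce} and~\ref{app:two}. The lower bound is the example above.
\end{IEEEproof}

Thus, in the four-node network, the back-pressure algorithm of \cite{JYV} is within one bit of every linear scheme. For large $N$ this bound grows as $\frac12\log N$, which is not the true rate.

\begin{theorem}
\label{thm:main}
For $N\ge2$,
\[
\frac38\log N-3\le\Delta_N\le\frac38\log N+3.
\]
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
The upper bounds are proved for each fading sequence separately, and use only the total energy of the source and the total energy of all relays. They therefore remain true if the fading sequence is known in advance, if energy is moved between the active blocks of a hop, and if the relays share their energy.
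\end{remark}

The constant $3/8$ arises as follows. In the example, the relays form about $\sqrt N$ teams of about $\sqrt N$ members, together with some smaller backup teams. Only one member of a team hears any given block, so AF gets no beamforming gain from a team. With a suitable precoder, all members can nevertheless estimate the same $1/\sqrt N$ fraction of the symbols. Beamforming these symbols multiplies the SNR by order $N$. Spreading them over all second-hop blocks multiplies it by a further $\sqrt N$. A factor $N^{3/2}$ on half of the channel uses is worth $\frac38\log N$ bits. The converse shows that no other use of linear processing does better.

The conclusion of \cite{JYV} suggests extensions to other relay networks. Consider a layered network with three hops, under the same assumptions. Here AF means that a packet crosses each hop in exactly one block, alone, with each relay scaling its own copy. Linear schemes are defined as before.

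\begin{theorem}
\label{thm:three}
For every $\rho\ge1$, there is a three-hop network with two relays per layer and six fading states for which
\[
\RA\le\tfrac16\log(1+\rho),\qquad \RL\ge\tfrac14\log\rho-O(1).
\]
In each state, only one node has a nonzero outgoing gain.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:three}.
\end{IEEEproof}

The last property shows that this gain does not come from spatial multiplexing in the middle hop.

\section{Conclusion}
\label{sec:conclude}

We have compared buffered AF with all linear schemes under finite-state i.i.d.\ fading. With two hops, the dual variables of the AF stability region bound every linear scheme, and the worst-case loss of AF is $\frac38\log N+O(1)$ bits. For fixed $N$, the unbounded part of the gap between buffered AF and capacity is therefore due to linearity itself. With three hops, keeping packets separate can cost a constant fraction of the throughput at high SNR. The exact value of $\Delta_2$ remains open.

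\appendices

\section{Reduction to a Normalized Matrix}
\label{app:reduce}

Fix prices, a linear scheme and a fading sequence. There are $m_1$ source uses, indexed by $i$, and $m_2$ relay uses, indexed by $j$. Idle uses count as source uses, so $m=m_1+m_2$ is the total length. We may assume $m_1,m_2\ge1$, since otherwise no information is conveyed. Let $x_{ni}$ and $y_{nj}$ be the gains, and $p_i$ and $q_j$ the prices of the states, in these uses. Number the uses so that $p_i$ and $q_j$ are non-decreasing.

Put $G_n=\operatorname{diag}_i(\sqrt{x_{ni}})$ and $H_n=\operatorname{diag}_j(\sqrt{y_{nj}})$. If relay $n$ applies the matrix $A_n$, the destination receives
\[
Y=\sum_nH_nA_n(G_nX+Z_n)+Z.
\]
With $K=\mathbf{E}[XX\tp]$, the power constraints imply
\begin{equation}
\label{eq:power}
\operatorname{tr}K\le m_1,\qquad\sum_n\|A_nG_nK^{1/2}\|\fro^2\le Nm_2.
\end{equation}

The noise covariance is $\Sigma=I+\sum_nH_nA_nA_n\tp H_n$. Choose a \emph{lower} triangular $U$ with $U\Sigma U\tp=I$. Let $K_-$ and $K_+$ be obtained from $K$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,1\}$ and $\max\{\lambda,1\}$, respectively. Choose an \emph{upper} triangular $F$ with $FF\tp=K_-$. Both choices are possible by Cholesky factorization, and $\|U\|,\|F\|\le1$. Define
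\begin{gather*}
B_n=UH_nA_n,\qquad C_n=A_nG_nF,\\
W_n=B_nG_nF=UH_nC_n.
\end{gather*}
Since $\sum_nB_nB_n\tp\preceq I$ and $K_-\preceq K$, we have
\begin{equation}
\label{eq:BC}
\sum_n\|B_n\|\fro^2\le m_2,\qquad\sum_n\|C_n\|\fro^2\le Nm_2.
\end{equation}
Finally, let
\[
\hW_n(j,i)=\frac{W_n(j,i)}{\sqrt{p_iq_j}},\qquad\hW=\sum_n\hW_n.
\]

Write $\Psi(M)=\frac12\log\det(I+MM\tp)=\Psi(M\tp)$. If $D\succeq I$ is symmetric, then $I+DMM\tp D\preceq D(I+MM\tp)D$. So multiplying $M$ by $D$, on either side, increases $\Psi$ by at most $\log\det D$. The Gaussian bound on mutual information gives
\[
I(X;Y)\le\Psi\Big(\sum_nB_nG_nK_-^{1/2}K_+^{1/2}\Big).
\]
Remove the factor $K_+^{1/2}$. As $\ln\lambda\le\lambda/e$, this costs at most $\gamma m_1$, where $\gamma=(\log e)/(2e)=0.265\ldots$. Replacing $K_-^{1/2}$ by $F$ leaves $\Psi$ unchanged. Removing the factors $\operatorname{diag}(\sqrt{p_i})$ and $\operatorname{diag}(\sqrt{q_j})$ then gives
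\[
I(X;Y)\le\tfrac12\sum_i\log p_i+\tfrac12\sum_j\log q_j+\gamma m_1+\Psi(\hW).
\]
The total of the two sums does not depend on the schedule. Its mean over the fading is $\frac m2\sum_\f\pi_\f\log p_\f$. By Fano's inequality,
\begin{equation}
\label{eq:master}
\RL\le\tfrac12\sum_\f\pi_\f\log p_\f+\sup\frac{\gamma m_1+\Psi(\hW)}{m},
\end{equation}
where the supremum is over schemes and fading sequences.

The triangular choices of $U$ and $F$ give the following bound, which is free of the gains.

\begin{lemma}
\label{lem:tri}
$\|\hW_n\|\fro^2\le\|B_n\|\fro^2+\|C_n\|\fro^2$ for every $n$. Consequently,
\begin{equation}
\label{eq:frob}
\sum_n\|\hW_n\|\fro\le\sqrt{N(N+1)m_2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $n$. Let $\bar x_i=\max_{i'\le i}x_{ni'}$ and $\bar y_j=\max_{j'\le j}y_{nj'}$. By triangularity, $W_n(j,i)=0$ if $\bar x_i=0$ or $\bar y_j=0$. Below we keep only the indices with $\bar x_i,\bar y_j>0$.

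The two maxima are attained at uses whose prices are at most $p_i$ and $q_j$. By (\ref{eq:sandwich}),
\[
p_iq_j\ge1+\frac{\bar x_i\bar y_j}{1+\bar x_i+\bar y_j}\ge\frac{\bar x_i\bar y_j}{\bar x_i+\bar y_j}.
\]
Thus $1/(p_iq_j)\le1/\bar x_i+1/\bar y_j$. With $\bar G=\operatorname{diag}(\sqrt{\bar x_i})$ and $\bar H=\operatorname{diag}(\sqrt{\bar y_j})$, this gives
\[
\|\hW_n\|\fro^2\le\|B_nG_nF\bar G^{-1}\|\fro^2+\|\bar H^{-1}UH_nC_n\|\fro^2.
\]

Since $F$ is upper triangular and $\bar x_i$ is non-decreasing, $\bar GF\bar G^{-1}$ is the entrywise product of $F$ with the matrix
\[
\Big(\min\{\bar x_i,\bar x_{i'}\}\big/\sqrt{\bar x_i\bar x_{i'}}\Big)_{i',i}.
\]
This matrix is positive semidefinite and has unit diagonal. By Schur's inequality \cite[Sec.~5.5]{HJ}, entrywise multiplication by such a matrix does not increase the operator norm. As $\|G_n\bar G^{-1}\|\le1$, we obtain $\|G_nF\bar G^{-1}\|\le1$. The same argument for $U\tp$ gives $\|\bar H^{-1}UH_n\|\le1$. This proves the first claim. The second follows from (\ref{eq:BC}) and the Cauchy--Schwarz inequality.
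\end{IEEEproof}

\section{Proof of Theorem \ref{thm:two}}
\label{app:two}

Use optimal prices in (\ref{eq:master}). Put $M=N(N+1)\ge6$, $\nu=\min\{m_1,m_2\}$ and $\tau=m_1/m$. By (\ref{eq:frob}) and concavity,
\[
\Psi(\hW)\le\frac\nu2\log(1+Mm_2/\nu).
\]
For $\tau\ge1/2$, the quotient in (\ref{eq:master}) is at most $\gamma\tau+\frac{1-\tau}2\log(1+M)$, which decreases in $\tau$. For $\tau\le1/2$, it is at most
\[
\gamma\tau+\frac\tau2\log\Big(1+M\frac{1-\tau}{\tau}\Big).
\]
This function is concave. Its derivative at $1/2$ is
\[
\gamma+\tfrac12\log(1+M)-\tfrac{M}{M+1}\log e\ge\gamma+\tfrac12\log7-\log e>0.
\]
Both bounds are therefore largest at $\tau=1/2$, where they equal $\gamma/2+\frac14\log(1+M)$. For $N=2$ this is less than $0.835$. \hfill\IEEEQED

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}
\label{app:upper}

Round optimal prices up to powers of $4$. They remain prices, and the first term in (\ref{eq:master}) is at most $\RA+1$. Apply Appendix~\ref{app:reduce} with these prices, and write $p_i=4^{a(i)}$ and $q_j=4^{b(j)}$. We will show that
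\begin{equation}
\label{eq:nuclear}
\|\hW\|_*\le3N^{3/4}m.
\end{equation}
This suffices. Indeed, $\hW$ has $\nu\le m/2$ singular values $s_l$, and $\nu\log(1+c/\nu)$ increases in $\nu$, so
\begin{align*}
\Psi(\hW)&\le\sum_l\log(1+s_l)\le\nu\log(1+\|\hW\|_*/\nu)\\
&\le\frac m2\log(7N^{3/4}).
\end{align*}
Then (\ref{eq:master}) gives the result, because $1+\gamma+\frac12\log7<3$.

\emph{Step 1: The prices limit beamforming.} For all $i$ and $j$,
\begin{equation}
\label{eq:beam}
\sum_{n:\,x_{ni}>2p_iq_j}\sqrt{y_{nj}}\le\sqrt{3p_iq_j}.
\end{equation}
To see this, let $\theta=p_iq_j\ge1$, and let $u$ be $2/3$ times the square of the left side. In (\ref{eq:snr}), take $c_n=2y_{nj}/(3x_{ni})$ for the relays in the sum and $c_n=0$ for the others. This is feasible since $x_{ni}>2$. The numerator is $u$, and $\sum_nc_n\le u/(2\theta)$. Hence $u/(1+u/(2\theta))\le\theta$, so $u\le2\theta$, which is (\ref{eq:beam}).

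\emph{Step 2: A decomposition.} Below, $a$ and $b$ range over the values taken by $a(i)$ and $b(j)$. We write $M[b,a]$ for the block of a matrix $M$ with rows $b(j)=b$ and columns $a(i)=a$. A dot stands for all rows or all columns. Define
\begin{align*}
S_n(a,b)&=\{i:a(i)\le a,\ x_{ni}>2\cdot4^{a+b}\},\\
\mu_a&=\sum_{i:\,a(i)\le a}2^{a(i)-a}.
\end{align*}
Note that $\sum_a\mu_a\le2m_1$. Call relay $n$ \emph{light} at $(a,b)$ if $|S_n(a,b)|\le\mu_a/\sqrt N$, and \emph{heavy} otherwise.

For fixed $n$ and $a$, the sets $S_n(a,b)$ are nested. Let $S_n^*(a)$ be the largest one at which $n$ is light, or the empty set if there is none. Let $\Pi_{na}$ be the orthogonal projection onto the span of the rows of $F[\cdot,a]$ indexed by $S_n^*(a)$. Let $\Pi_n$ be block diagonal with blocks $\Pi_{na}$. Its rank is at most $2m_1/\sqrt N$.

Write $\hW=V_0+V_1+V_2$, where $V_0=\sum_n\hW_n\Pi_n$. The blocks $V_1[b,a]$ and $V_2[b,a]$ are the sums of $\hW_n[b,a](I-\Pi_{na})$ over the relays that are light and heavy at $(a,b)$, respectively. By the rank bound and (\ref{eq:frob}),
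\begin{equation}
\label{eq:V0}
\|V_0\|_*\le\sqrt{\frac{2m_1}{\sqrt N}}\sum_n\|\hW_n\|\fro\le2N^{3/4}\sqrt{m_1m_2}.
\end{equation}

\emph{Step 3: Light relays.} Let $n$ be light at $(a,b)$. Row $i$ of $F[\cdot,a](I-\Pi_{na})$ vanishes if $a(i)>a$, by triangularity. It also vanishes if $i\in S_n(a,b)$. So it vanishes whenever $x_{ni}>2\cdot4^{a+b}$. This matrix has operator norm at most $1$. Using $W_n=B_nG_nF$, we get
\begin{multline*}
\|\hW_n[b,a](I-\Pi_{na})\|\fro^2\\
\le\sum_{j:\,b(j)=b}\ \sum_{i:\,x_{ni}\le2\cdot4^{a+b}}B_n(j,i)^2\,\frac{x_{ni}}{4^{a+b}}.
\end{multline*}
For fixed $n$, $i$ and $j$, the factors $x_{ni}4^{-a-b}$ that occur as $a$ varies sum to at most $2(1+\frac14+\cdots)=\frac83$. By Cauchy--Schwarz over $n$ and (\ref{eq:BC}),
\begin{equation}
\label{eq:V1}
\|V_1\|\fro^2\le\tfrac83N\sum_n\|B_n\|\fro^2\le\tfrac83Nm_2.
\end{equation}

\emph{Step 4: Heavy relays.} Fix $(a,b)$ and a use $j$ with $b(j)\le b$. If $i\in S_n(a,b)$, then $x_{ni}>2p_iq_j$. Summing (\ref{eq:beam}) over all $i$ with $a(i)\le a$ gives
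\[
\sum_n|S_n(a,b)|\sqrt{y_{nj}}\le\sqrt3\,2^{a+b(j)}\mu_a.
\]
Hence $\sum_{n\text{ heavy}}\sqrt{y_{nj}}\le\sqrt{3N}\,2^{a+b(j)}$. A heavy relay has $S_n(a,b)\neq\emptyset$, so (\ref{eq:beam}) also gives $\sqrt{y_{nj}}\le\sqrt3\,2^{a+b(j)}$ for each of them. Multiplying these bounds,
\begin{equation}
\label{eq:heavy}
\sum_{n\text{ heavy}}y_{nj}\le3\sqrt N\,4^{a+b(j)}.
\end{equation}

Using $W_n=UH_nC_n$, we have
\[
V_2[b,a]=2^{-a-b}\,U[b,\cdot]\sum_{n\text{ heavy}}H_nC_n[\cdot,a](I-\Pi_{na}).
\]
The matrix $U[b,\cdot]$ has operator norm at most $1$, and its columns with $b(j)>b$ vanish. Apply Cauchy--Schwarz and (\ref{eq:heavy}) to each row of the sum with $b(j)\le b$. This gives
\begin{multline*}
\|V_2[b,a]\|\fro^2\\
\le3\sqrt N\sum_{j:\,b(j)\le b}4^{b(j)-b}\sum_n\sum_{i:\,a(i)=a}C_n(j,i)^2.
\end{multline*}
Summing over $a$ and $b$ and using (\ref{eq:BC}),
\begin{equation}
\label{eq:V2}
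\|V_2\|\fro^2\le4\sqrt N\sum_n\|C_n\|\fro^2\le4N^{3/2}m_2.
\end{equation}

Finally, $\|V\|_*\le\sqrt{m_1}\|V\|\fro$ for $V=V_1,V_2$. By (\ref{eq:V0}), (\ref{eq:V1}) and (\ref{eq:V2}), $\|\hW\|_*\le6N^{3/4}\sqrt{m_1m_2}$. Since $\sqrt{m_1m_2}\le m/2$, this proves (\ref{eq:nuclear}). \hfill\IEEEQED

\section{Proof of the Lower Bound in Theorem \ref{thm:main}}
\label{app:lower}

For $N<16$ the bound is negative, and $\Delta_N\ge0$. For $N\ge16$, let $L=2^r$ be the largest power of two with $2L\le\sqrt N$. Then $L>\sqrt N/4$, so it suffices to prove
\begin{equation}
\label{eq:goal}
\Delta_N\ge\tfrac34\log L-1.03.
\end{equation}

\emph{Step 1: The network.} Put $L_k=L/2^k$ for $0\le k\le r$. The relays are the triples $(c,k,s)$ of integers with $|c|<L$, $0\le k\le r$ and $s\in[L_k]$. There are $(2L-1)^2\le N$ of them, and any further relays get zero gains. The relays with the same $(c,k)$ form a team.

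Let $\Omega$ be the set of arrays $\sigma=(\sigma_{bk})$, indexed by $b\in[L]$ and $0\le k\le r$, with $\sigma_{bk}\in[L_k]$. Let $\rho$ be large. There are two kinds of states.
\begin{itemize}
\item State $(a,\sigma)\in[L]\times\Omega$ has probability $1/(2L|\Omega|)$ and $\mathbf{y}=\mathbf{0}$. Relay $(c,k,s)$ has first-hop gain $\rho^{2a+c+1/2}$ if $a+c\in[L]$ and $s=\sigma_{a+c,k}$, and gain $0$ otherwise.
\item State $b\in[L]$ has probability $1/(2L)$ and $\mathbf{x}=\mathbf{0}$. Relay $(c,k,s)$ has second-hop gain $4^{-k}\rho^{2b-c}$.
\end{itemize}

\emph{Step 2: The AF throughput.} Pair state $(a,\sigma)$ with state $b$. A relay with $c<b-a$ has first-hop gain at most $\rho^{a+b-1/2}$. A relay with $c>b-a$ has second-hop gain at most $\rho^{a+b-1}$. For $c=b-a$, exactly one member of each team hears the source, and its second-hop gain is $4^{-k}\rho^{a+b}$. By (\ref{eq:sandwich}),
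\[
\sqrt\Gamma\le\rho^{(a+b)/2}\big(2-2^{-r}+N\rho^{-1/4}\big).
\]
Thus $1+\Gamma\le4\rho^{a+b}$ for large $\rho$. All other ordered pairs of states have $\Gamma=0$. So $2\rho^a$ and $2\rho^b$ are prices, and Lemma~\ref{lem:dual} gives
\begin{equation}
\label{eq:exAF}
\RA\le\frac{L+1}4\log\rho+\frac12.
\end{equation}

\emph{Step 3: The precoder.} Let $D=L|\Omega|$, which is a power of two. Our frame has $L$ source uses of each state $(a,\sigma)$, indexed by $t\in[L]$, and $D$ relay uses of each state $b$. Its length is $2LD$, and the frequencies of its states equal $\pi$.

Fix $\epsilon\in(0,1)$. Let $\Phi_k$ be the $L_k\times L_k$ matrix whose first row is the unit vector $\mathbf{e}_1\tp$ and whose row $s>1$ is $\sqrt{1-\epsilon^2}\,\mathbf{e}_1\tp+\epsilon\,\mathbf{e}_s\tp$. It is invertible, its rows have unit norm, and every row tends to $\mathbf{e}_1\tp$ as $\epsilon\to0$. Take independent standard Gaussians $\xi(a,v,t)$ for $a,t\in[L]$ and $v\in\Omega$. The source sends
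\[
X(a,\sigma,t)=\sum_{v\in\Omega}\Big(\prod_{b,k}\Phi_k(\sigma_{bk},v_{bk})\Big)\xi(a,v,t).
\]
This is a Kronecker product with one factor for each pair $(b,k)$. Each transmitted symbol has power $1$.

Relay $(b-a,k,s)$ hears $X(a,\sigma,t)$ for every $\sigma$ with $\sigma_{bk}=s$, with gain $\rho^{a+b+1/2}$. It divides by the channel amplitude and inverts all Kronecker factors except the one indexed by $(b,k)$. For each $t$ and each $v$ with $v_{bk}=1$, it obtains
\begin{equation}
\label{eq:est}
\sum_{l\in[L_k]}\Phi_k(s,l)\,\xi(a,v^{l},t)+\text{noise},
\end{equation}
where $v^l$ is $v$ with entry $(b,k)$ changed to $l$. For fixed $L$ and $\epsilon$, the noise has variance $O(\rho^{-a-b-1/2})$. The signal terms for different $(v,t)$ involve disjoint sets of symbols, so they are independent, each with variance $1$. As $\epsilon\to0$, the signal term tends to $\xi(a,v,t)$ \emph{for every member $s$ of the team}.

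\emph{Step 4: Forwarding.} For $v\in\Omega$, let $k(v)$ be the least $k$ such that $v_{bk}=1$ for some $b$. It exists because $L_r=1$. For uniformly random $v$,
\[
\Pr\{k(v)>k\}\le(1-1/L_k)^L\le e^{-2^k},
\]
so $\mathbf{E}[k(v)]\le\sum_{k\ge0}e^{-2^k}<0.53$.

Let $\beta(v,t)$ be the first $b$ in the cyclic order $t,t+1,\dots$ with $v_{b,k(v)}=1$. A simultaneous cyclic shift of $t$ and of the first index of $v$ shifts $\beta$ by the same amount. Hence each $b$ equals $\beta(v,t)$ for exactly $|\Omega|$ pairs $(v,t)$, and so for exactly $D$ triples $(a,v,t)$. Give these triples distinct columns $h(a,v,t)$ of a $D\times D$ Hadamard matrix with entries $\pm1$.

We now describe the $D$ uses of state $b$. For each $a\in[L]$, relay $(b-a,k,s)$ takes the pairs $(v,t)$ with $\beta(v,t)=b$ and $k(v)=k$. It multiplies each estimate (\ref{eq:est}) by $\alpha|\Omega|^{-1/2}h(a,v,t)$ and sends the sum. The other relays are silent. The sum has at most $|\Omega|$ terms, so each symbol has power at most $\alpha^2(1+o(1))$ as $\rho\to\infty$. The power constraint therefore holds for a common $\alpha=1-o(1)$.

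\emph{Step 5: The rate.} In state $b$, relay $(b-a,k,s)$ reaches the destination with amplitude $2^{-k}\rho^{(a+b)/2}$. The forwarded noise thus has variance $O(\rho^{-1/2})$, and the total noise covariance tends to $I$. The signal part of $Y$ is
\[
\alpha\,\operatorname{diag}(\rho^{b/2})\,M_\epsilon\,\operatorname{diag}(\rho^{a/2})\,\xi,
\]
where the $LD\times LD$ matrix $M_\epsilon$ does not depend on $\rho$.

As $\epsilon\to0$, $M_\epsilon$ tends to a matrix $M_0$. Column $(a,v,t)$ of $M_0$ is supported on the uses of state $\beta(v,t)$. There it equals $|\Omega|^{-1/2}2^{-k}L_k\,h(a,v,t)$ with $k=k(v)$. These columns are orthogonal, with squared norms $L^3\,16^{-k(v)}$. Hence
\[
\frac{\log|\det M_0|}{2LD}=\frac34\log L-\mathbf{E}[k(v)].
\]
For fixed small $\epsilon$, Lemma~\ref{lem:frame} gives, as $\rho\to\infty$,
\[
\RL\ge\frac{L+1}4\log\rho+\frac{\log|\det M_\epsilon|}{2LD}-o(1).
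\]
Subtract (\ref{eq:exAF}), let $\rho\to\infty$, and then let $\epsilon\to0$. This proves (\ref{eq:goal}). \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:three}}
\label{app:three}

The layers are $\{s\}$, $\{1,2\}$, $\{3,4\}$ and $\{d\}$. The six states are equally likely. Their nonzero links are as follows.
\[
\begin{array}{clc}
\text{state}&\text{links}&\text{gain}\\\hline
\mathrm{A}&s\to1,\ s\to2&\rho^2\\
\mathrm{B}&s\to1&\rho\\
\mathrm{C}&1\to3,\ 1\to4&\rho^2\\
\mathrm{D}&2\to4&\rho^2\\
\mathrm{E}&3\to d&\rho^2\\
\mathrm{F}&4\to d&\rho
\end{array}
\]

Each state has one transmitter. So an AF packet follows a single path, and its SNR is at most the smallest gain on that path. This gain is $\rho^2$ for the sequence ACE. It is $\rho$ for ACF, ADF, BCE and BCF, and zero for the other sequences. Charge $\frac12\log(1+\rho)$ for each use of A and for each use of C. Every packet is then charged at least its rate, so $\RA\le\frac16\log(1+\rho)$.

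For the linear scheme, take a frame with one use of each state. The source sends $\xi_1$ in A and $\xi_2$ in B. In C, relay $1$ sends the sum of its two observations divided by $2\rho$. In D, relay $2$ sends its observation divided by $2\rho$. In E, relay $3$ sends its observation divided by $2\rho$. In F, relay $4$ sends the difference of its two observations, in which $\xi_1$ cancels, divided by $2\sqrt\rho$. All powers are at most $1$ for $\rho\ge1$. The destination receives
\[
\tfrac14(\rho\,\xi_1+\sqrt\rho\,\xi_2)\qquad\text{and}\qquad\tfrac14\sqrt\rho\,\xi_2
\]
in Gaussian noise of bounded variance. The determinant of this map is $\rho^{3/2}/16$, so $I(\xi;Y)\ge\frac32\log\rho-O(1)$. Lemma~\ref{lem:frame} holds for three hops, with each frame spread over three epochs. It gives $\RL\ge\frac14\log\rho-O(1)$. \hfill\IEEEQED

\end{document}
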